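# A Short Proof of the Hardness Result for Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li, and So showed that Bregman proximal-type algorithms can stay near a spurious stationary point for any prescribed number of iterations. Their proof extends the update mapping to the boundary of the kernel domain and establishes its continuity by bounding the subgradients in the optimality conditions. We give a direct proof that needs none of these steps. It compares the subproblem values at two consecutive iterates and uses the tangent inequality for convex functions. The vanishing of the Bregman stationarity measure follows in one more line. We also show that, at the largest allowed step size, the theorem needs a strict convexity property that the original proof takes to be automatic.

## 1. Introduction

Consider the composite problem

$$\min_{x\in\mathbb R^n} F(x):=f(x)+g(x), \tag{P}$$

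with $f$ smooth, $g$ convex, and feasible set $\mathcal X=\operatorname{dom}(g)$. A Bregman proximal-type algorithm for (P) is specified by a model $\gamma(\cdot\,;x)$ of $f$, a kernel $h$, and step sizes $t_k>0$. Its iterates are

$$x^{k+1}=T_\gamma^{t_k}(x^k),\qquad T_\gamma^t(x):=\operatorname*{argmin}_{y}\Big\{\gamma(y;x)+g(y)+\frac1tD_h(y,x)\Big\}, \tag{1.1}$$

where $D_h(y,x):=h(y)-h(x)-\nabla h(x)^\top(y-x)$. The linear model gives mirror descent and the Bregman proximal gradient method [1]. The model $\gamma(\cdot\,;x)=f$ gives the Bregman proximal point method [3].

For kernels whose gradient blows up at the boundary, Chen, Li, and So [5] identified a class of non-stationary points, called *spurious stationary points*, near which (1.1) can stall arbitrarily long. Ding and Toh [7] related these points to the stable set of a mirror descent flow. Chen, Fan, and So [4] gave conditions under which the iterates still converge to a true stationary point.

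The proof of the hardness theorem [5, Theorem 7] has four stages. It constructs an extended update mapping on all of $\mathcal X$ (Definition 16 and Lemma 18 there). It bounds the subgradients in the optimality conditions by means of horizon subgradients (Lemma 26 and Corollary 27). It then proves that the extension is continuous (Lemma 28 and Proposition 19) and identifies its fixed points (Propositions 21 and 25). The May 2026 revision [6] instead deduces the theorem from a characterization of the points at which the residual $D_h(T_\gamma^t(x),x)$ tends to zero [6, Theorem 3.1], together with a lemma that turns small divergence into small distance.¹ One may therefore ask: *can the trapping be read directly from the subproblem in (1.1)?*

We show that it can. Our proof, in Appendices B.1 and B.2, requires no extended mapping, no optimality condition for the subproblem, and no prior result on the residual.

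**Main technical novelty.** Let $\bar t$ be the step size bound of Assumption 2 below, and let $t<\bar t$. Since $y=T_\gamma^t(x)$ does at least as well as $x$ in the subproblem, the tangent inequality gives

$$\boxed{\Big(\frac1t-\frac1{\bar t}\Big)D_h(y,x)\le g(x)-g(y)-\nabla f(x)^\top(y-x).} \tag{1.2}$$

The right-hand side involves neither the kernel nor a subgradient, so it is continuous up to the boundary. As $x$ approaches a spurious stationary point $z$, the divergence stays bounded, which forces every cluster point of $y$ to share the boundary coordinates of $z$. At such a point the right-hand side is nonpositive. Hence the divergence vanishes, which fixes the remaining coordinates too.

The reduction to a single step and the observation that boundary coordinates freeze are due to [5]. Inequality (1.2) is a variant of the usual sufficient decrease estimates [1, 2, 9], and comparing values at cluster points is a standard way to study proximal mappings [8, Chapter 1]. Our scalar bound (B.2) is the three-point identity of [3] with two terms dropped; that identity is used in a similar way in [6, Lemma 2.1]. Our contribution is to show that these elementary facts suffice.

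**Notation.** We write $[n]=\{1,\dots,n\}$ and let $\mathbb B_\epsilon(x)$ be the closed Euclidean ball of radius $\epsilon$ about $x$. The subvector of $x$ with indices in $\mathcal I$ is $x_{\mathcal I}$. As usual, $\partial F=\nabla f+\partial g$, where $\partial g$ is the convex subdifferential.

¹ Our comparison with [6] concerns its Sections 2 and 3. We have not examined its proof of Theorem 3.1, which is deferred to Section 5 there.

## 2. Assumptions and justification

We work in the setting of [5].

**Definition 1.** A *separable kernel* is a function $h(x)=\sum_{i=1}^n\varphi(x_i)$, where $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$ is strictly convex on its domain, is continuously differentiable on $U:=\operatorname{int}(\operatorname{dom}(\varphi))$, and satisfies $|\varphi'|\to\infty$ at each finite endpoint of $U$.

Thus $\varphi'$ is strictly increasing. It tends to $-\infty$ at a finite left endpoint and to $+\infty$ at a finite right endpoint.

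**Assumption 1 (Problem (P)).** The set $\mathcal X$ is closed and convex. On $\mathcal X$, the function $f$ is continuously differentiable and $g$ is convex and locally Lipschitz. The function $h$ is a separable kernel with $\mathcal X\subseteq\operatorname{cl}(\operatorname{dom}(h))$ and $\mathcal X^\circ:=\mathcal X\cap U^n\ne\varnothing$.

If $y\in\mathcal X$ and $x\in\mathcal X^\circ$, then $y+s(x-y)\in\mathcal X^\circ$ for all $s\in(0,1]$. In particular, $\mathcal X^\circ$ is dense in $\mathcal X$.

**Assumption 2 (Surrogate model $\gamma$).** There is a constant $\bar t>0$ with the following properties.

(i) Both $\gamma(y;x)$ and its gradient $\nabla\gamma(y;x)$ in $y$ are continuous on $\mathcal X\times\mathcal X$.

(ii) For $x\in\mathcal X$, we have $\gamma(x;x)=f(x)$ and $\nabla\gamma(x;x)=\nabla f(x)$.

(iii) For $x\in\mathcal X$, the function $\bar t\gamma(\cdot\,;x)+h$ is strictly convex on $\mathcal X\cap\operatorname{dom}(h)$.

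(iv) If $t\in(0,\bar t]$ and $x^j,y^j\in\mathcal X^\circ$ satisfy $x^j\to\bar x\in\mathcal X$ and $\|y^j\|\to\infty$, then
$$\gamma(y^j;x^j)+g(y^j)+\frac1tD_h(y^j,x^j)\to+\infty.$$

Condition (iv) is vacuous when $\mathcal X$ is compact. A single $\bar t$ serves for all $x$, as the step size convention $t\in(0,\bar t]$ of [5] requires and as [6] states explicitly. Both assumptions are in force throughout.

The following standard lemma says only that the algorithm is defined; compare [1, Lemma 2] and [5, Lemma 2]. We prove it in Appendix A to keep the paper self-contained.

**Lemma 2.** *For $x\in\mathcal X^\circ$ and $t\in(0,\bar t]$, the subproblem in (1.1) has a unique minimizer, and this minimizer lies in $\mathcal X^\circ$.*

## 3. Main results

For $z\in\mathcal X$, split the coordinates into

$$\mathcal I(z):=\{i\in[n]:z_i\in U\},\qquad \mathcal B(z):=[n]\setminus\mathcal I(z).$$

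**Definition 3 (Spurious stationary points [5]).** A point $z\in\mathcal X$ is a *spurious stationary point* if $0\notin\partial F(z)$ and some $p\in\partial F(z)$ has $p_{\mathcal I(z)}=0$.

The subgradient inequality for $p-\nabla f(z)\in\partial g(z)$ gives

$$\nabla f(z)^\top(y-z)+g(y)-g(z)\ge p^\top(y-z)=0\quad\text{if } y\in\mathcal X,\ y_{\mathcal B(z)}=z_{\mathcal B(z)}. \tag{3.1}$$

The nonnegativity of the left-hand side is the only property of $z$ that we use.

We call every step size $t\in(0,\bar t)$ *admissible* at $z$. We call $t=\bar t$ admissible at $z$ if

$$G(y):=\gamma(y;z)+g(y)+\frac1{\bar t}\sum_{i\in\mathcal I(z)}D_\varphi(y_i,z_i)$$

is strictly convex on $\mathcal X_z:=\{y\in\mathcal X: y_{\mathcal B(z)}=z_{\mathcal B(z)},\ y_i\in U\text{ for } i\in\mathcal I(z)\}$.

**Remark 4.** The proof in [5] also relies on the strict convexity of $G$, which its Appendix C.1 takes to follow from Assumption 2(iii). This inference is valid when $z\in\operatorname{dom}(h)$, because the omitted terms $\varphi(z_b)$, $b\in\mathcal B(z)$, are then finite constants. Strict convexity also holds when $\gamma(\cdot\,;z)$ is convex, because $\varphi$ is strictly convex. Thus the whole interval $(0,\bar t]$ is admissible for every kernel with closed domain, and for mirror descent with any kernel.

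In the remaining case, $G$ may fail to be strictly convex, and Appendix C shows that the hardness theorem can then be false at $t=\bar t$. The revision [6] restricts the theorem to $t<\bar t$.

We first describe one step of the algorithm.

**Proposition 5.** *Let $z$ be a spurious stationary point and let $t$ be admissible at $z$. If $x^j\in\mathcal X^\circ$ and $x^j\to z$, then*

$$T_\gamma^t(x^j)\to z\qquad\text{and}\qquad D_h\big(T_\gamma^t(x^j),x^j\big)\to0.$$

The second limit is the failure of the Bregman stationarity measure described in [5, Proposition 5]. The first limit alone yields the hardness theorem.

**Theorem 6 (Hardness [5, Theorem 7]).** *Let $z$ be a spurious stationary point of (P), and let the step sizes $t_0,t_1,\dots$ be admissible at $z$. Given $K\in\mathbb N$ and $\epsilon>0$, there is $\delta\in(0,\epsilon]$ such that, for every $x^0$ in the nonempty set $\mathbb B_\delta(z)\cap\mathcal X^\circ$, the iterates (1.1) satisfy*

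$$x^k\in\mathbb B_\epsilon(z)\quad\text{for all }k\in[K].$$

**Remark 7.** The version in [6, Theorem 3.2] uses a broader definition of spurious stationarity and a weaker form of Assumption 2(iii). Appendix B.3 obtains it by changing one step of the proof.

## 4. Closing remark

The proof uses only two facts about the new iterate: it lies in $\mathcal X^\circ$, and its subproblem value is at most that of the current iterate. The conclusion therefore also holds for inexact updates with these two properties. A method that leaves a spurious stationary point within a number of steps independent of the initial point must give up one of them, or use step sizes or kernels outside the present setting.

---

Appendix A verifies that the iterates exist, Appendix B proves the main results, and Appendix C gives the example announced in Remark 4.

## Appendix A. Proof of Lemma 2

Let $\Phi$ be the objective in (1.1). By Assumption 2(iii) and $t\le\bar t$, it is strictly convex on $\mathcal X\cap\operatorname{dom}(h)$. It suffices to find a minimizer $y$ of $\Phi$ over $\mathcal X^\circ$. Indeed, if another point of $\mathcal X$ had value at most $\Phi(y)$, its midpoint with $y$ would lie in $\mathcal X^\circ$ and have a smaller value.

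Finding such a $y$ involves only values on $\mathcal X^\circ$. We may therefore replace the endpoint values of $\varphi$ by their one-sided limits, which makes $\Phi$ lower semicontinuous on $\mathcal X$. A minimizing sequence in $\mathcal X^\circ$ is bounded by Assumption 2(iv), so it has a cluster point $y\in\mathcal X$ with $\Phi(y)\le\inf_{\mathcal X^\circ}\Phi<\infty$.

Suppose that $y_b\notin U$ for some $b$, and put $y^s:=y+s(x-y)\in\mathcal X^\circ$. Then

$$\frac{\varphi(y_b^s)-\varphi(y_b)}s\le\varphi'(y_b^s)(x_b-y_b)\to-\infty\qquad\text{as } s\downarrow0.$$

Every other term of $\Phi$ is convex or differentiable, so its difference quotient is bounded above as $s\downarrow0$. Hence $\Phi(y^s)<\Phi(y)$ for small $s$, a contradiction. Thus $y\in\mathcal X^\circ$. ∎

## Appendix B. Proof of main results

### B.1. Proof of Proposition 5

Put $y^j:=T_\gamma^t(x^j)$. Comparing the subproblem values at $y^j$ and $x^j$ gives

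$$\gamma(y^j;x^j)+g(y^j)+\frac1tD_h(y^j,x^j)\le F(x^j). \tag{B.1}$$

Since $F(x^j)\to F(z)$, Assumption 2(iv) shows that $\{y^j\}$ is bounded. Suppose that $y^j\not\to z$, and pass to a subsequence with $y^j\to w\in\mathcal X$, $w\neq z$. By (B.1) and the continuity of $\gamma$ and $g$, the divergences $D_h(y^j,x^j)$ are bounded.

**Step 1: $w_{\mathcal B(z)}=z_{\mathcal B(z)}$ and $d:=\liminf_j D_h(y^j,x^j)>0$.**

Take any $i$ with $w_i\ne z_i$, and let $q:=(w_i+z_i)/2\in U$. Adding the tangent inequalities

$$\varphi(y_i^j)\ge\varphi(q)+\varphi'(q)(y_i^j-q),\qquad \varphi(q)\ge\varphi(x_i^j)+\varphi'(x_i^j)(q-x_i^j)$$

gives

$$D_h(y^j,x^j)\ge D_\varphi(y_i^j,x_i^j)\ge\big(\varphi'(q)-\varphi'(x_i^j)\big)(y_i^j-q). \tag{B.2}$$

The last factor tends to $q-z_i\ne0$. If $z_i$ were an endpoint of $U$, the first factor would tend to infinity with the same sign, contradicting boundedness. So $i\in\mathcal I(z)$, and the product tends to $(\varphi'(q)-\varphi'(z_i))(q-z_i)>0$. This proves both claims.

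**Step 2: the point $w$ contradicts (3.1).**

First let $t<\bar t$. The convex function $\gamma(\cdot\,;x^j)+D_h(\cdot,x^j)/\bar t$ has value $f(x^j)$ and gradient $\nabla f(x^j)$ at $x^j$. Therefore

$$\gamma(y^j;x^j)+\frac1{\bar t}D_h(y^j,x^j)\ge f(x^j)+\nabla f(x^j)^\top(y^j-x^j).$$

Subtracting this from (B.1) gives (1.2) at $(x^j,y^j)$. Letting $j\to\infty$ and using Step 1 and (3.1), we reach the contradiction

$$0<\Big(\frac1t-\frac1{\bar t}\Big)d\le g(z)-g(w)-\nabla f(z)^\top(w-z)\le0.$$

Now let $t=\bar t$. Since the subproblem is convex, (B.1) also holds with $y^j$ replaced by $(x^j+y^j)/2$. These midpoints tend to $u:=(z+w)/2\in\mathcal X_z\setminus\{z\}$. Dropping the nonnegative terms of $D_h$ indexed by $\mathcal B(z)$ and taking limits gives $G(u)\le G(z)$. By strict convexity, the one-sided directional derivative $G'(z;u-z)$ is negative. But it equals $\nabla f(z)^\top(u-z)+g'(z;u-z)$, which is nonnegative by (3.1).

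Hence $y^j\to z$. Finally, (B.1) gives

$$0\le D_h(y^j,x^j)\le t\big(F(x^j)-\gamma(y^j;x^j)-g(y^j)\big)\to0.\qquad∎$$

### B.2. Proof of Theorem 6

Each $T_\gamma^{t_k}$ maps $\mathcal X^\circ$ into itself and, by Proposition 5, tends to $z$ as its argument tends to $z$. By composition, each of the finitely many iterates $x^1,\dots,x^K$ tends to $z$ as $x^0\to z$ in $\mathcal X^\circ$. This gives $\delta$. The set $\mathbb B_\delta(z)\cap\mathcal X^\circ$ is nonempty because $\mathcal X^\circ$ is dense in $\mathcal X$. ∎

### B.3. Verification of Remark 7

In [6], a spurious stationary point is any non-stationary $z$ for which the left-hand side of (3.1) is nonnegative for all the indicated $y$. This is the only property we used. That paper takes $t<\bar t$ and replaces Assumption 2(iii) by the strict convexity of $\bar t\,m(\cdot\,;x)+h$, where $m(y;x):=\gamma(y;x)+g(y)$.

Only Step 2 is affected. Put $c:=1/t-1/\bar t>0$ and fix $s\in(0,1)$. The convexity of $m(\cdot\,;x^j)+D_h(\cdot,x^j)/\bar t$, together with $D_h\ge0$ and (B.1), gives

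$$m\big(x^j+s(y^j-x^j);x^j\big)\le F(x^j)-sc\,D_h(y^j,x^j).$$

In the limit, $m(z+s(w-z);z)\le F(z)-scd$. By (3.1) and Assumption 2(ii), the left-hand side is at least $F(z)-o(s)$ as $s\downarrow0$. This contradicts $cd>0$. ∎

## Appendix C. An example at the largest step size

The following example shows that admissibility of $\bar t$ cannot be dropped from Theorem 6.

**Example 1.** Take the Burg kernel $h(y)=-\log y_1-\log y_2$, and let $g$ be the indicator function of $\mathcal X=[0,1]\times[1,2]$. For $y_2\ge0$, set

$$f(y)=-y_1+\frac{y_1^2}{1+y_2}+a(y_2),\qquad a(s)=\begin{cases}0,&s\le1,\\ \log s-s+1,&s\ge1.\end{cases}$$

For $y_2<0$, replace $1/(1+y_2)$ by $1-y_2$, so that $f$ is continuously differentiable on $\mathbb R^2$. Let $\gamma(\cdot\,;x)=f$ and $\bar t=1$.

On the open quadrant $\operatorname{dom}(h)$,

$$f(y)+h(y)=(-y_1-\log y_1)+\frac{y_1^2}{1+y_2}+\big(a(y_2)-\log y_2\big)$$

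is a sum of three convex functions. The first is strictly convex on any segment along which $y_1$ varies, and the second is strictly convex on any segment along which $y_1$ is constant. So Assumption 2(iii) holds. The other assumptions are immediate, since $\mathcal X$ is compact.

At $z=(0,1)$ we have $\mathcal I(z)=\{2\}$ and $\partial F(z)=(-1,0)-\mathbb R_+^2$. Thus $z$ is a spurious stationary point, with $p=(-1,0)$. However, for $t=1$ and any $x,y\in\mathcal X^\circ$,

$$\frac{\partial}{\partial y_2}\big(f(y)+D_h(y,x)\big)=-\frac{y_1^2}{(1+y_2)^2}-1+\frac1{x_2}<0.$$

Hence the second coordinate of $T_\gamma^1(x)$ is always $2$, and $\|x^1-z\|\ge1$ for every initial point. In this example $G$ vanishes identically on $\mathcal X_z=\{0\}\times[1,2]$, so $t=1$ is not admissible. Theorem 6 applies to every $t\in(0,1)$.
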